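# Length Generalization of Diffusion Models Trained on Short Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models for speech and other long signals are often trained on short segments and then run on much longer inputs. We ask whether this procedure is consistent: does a perfectly trained model recover the data distribution as its receptive field grows? We prove that it need not. For a generic stationary Gaussian source with a positive continuous spectrum, the excess loss of the optimal model tends to zero while the variance of its output is unbounded. The $N$-step maximum likelihood solver, which is exact for white noise, can fail in this way at a spectral distance of order $1/N$ from white noise, and this order is sharp.

We then determine how small the loss has to be. For Gaussian sources and receptive radius $r$, the threshold is $(\log r)/r$ per frame. For arbitrary bounded sources and networks, we prove a guarantee that is independent of the signal length. It amplifies the loss by a factor of order $r^2$, which is optimal up to logarithms. Finally, averaging the predictions of overlapping segments restores consistency for every Gaussian source we consider, without retraining.

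## 1 Introduction

A speech synthesis model has to produce utterances of any length at a fixed cost per second of audio. The voice conversion system of Popov et al. (2022) is a typical example. Its diffusion decoder is trained on segments of about 1.5 seconds and applied to whole utterances, using a fixed number of steps of a maximum likelihood solver. That solver is proved to be exact for constant and isotropic Gaussian data, provided that the network equals the score of the entire signal.

A network trained on segments cannot in general learn that score. The best one can expect is a small excess loss *per frame*. Standard convergence bounds multiply this loss by the number of frames, so they say nothing about long signals. Autoregressive models have no such difficulty. The optimal model with a context of $r$ frames, run in its stationary regime, reproduces the law of every $r+1$ consecutive frames exactly.

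We show that diffusion models lack this property even in the limit of large context. The counterexamples are Gaussian, arbitrarily close to white noise, and have uniformly Lipschitz scores. The network is the exact minimizer of the training loss. The cause resembles the divergence of Fourier series: the optimal local score has small mean square error but narrow resonances, which repeated application amplifies. The remedy resembles Fejér summation.

Section 2 describes the model and earlier work. Section 3 states the failure theorem and the sharp loss threshold for Gaussian sources. Section 4 gives guarantees that hold at every length, and Section 5 concludes. The proofs are in the appendices.

## 2 Segment-trained diffusion model

Unless stated otherwise, a *source* is a stationary sequence $X=(X_i)_{i\in\mathbb Z}$ of real frames with zero mean and finite variance.

### 2.1 Solver

The Variance Preserving forward diffusion (Song et al., 2021) turns $X$ into $\gamma X+\sqrt{1-\gamma^2}\,\xi$, where $\xi$ is standard white noise. Dividing by $\gamma$ gives $Y^v=X+\sqrt v\,\xi$, with $\gamma^2=1/(1+v)$. The exact score is
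$$s_v^*(Y^v)_i=\big(\mathbb E[X_i\mid Y^v]-Y_i^v\big)/v.$$

Fix levels $0=v_0<v_1<\dots<v_N$ and put $\Delta_k=v_k-v_{k-1}$. In these coordinates, the maximum likelihood solver with network $s$ is
$$\hat Y^{N}\sim\mathcal N(0,(1+v_N)I),\qquad \hat Y^{k-1}=\hat Y^{k}+\Delta_k s_{v_k}(\hat Y^{k})+\sigma_k\xi^k, \tag{1}$$
where $\sigma_k^2=\Delta_kv_{k-1}/v_k+(\Delta_k/v_k)^2\,\mathbb E\operatorname{Var}(X_0\mid Y^{v_k})$. Refining the grid and letting $v_N\to\infty$ gives the *reverse SDE*, which has no discretization error.

### 2.2 Extension to long signals

A network trained to optimality on segments of $n$ frames is the score of the law of $n$ consecutive noisy frames. Its reverse SDE is exact at that length. There are two natural ways to apply it to a longer signal.

- The *central model* $s^r$ takes $n=2r+1$. At each frame, it uses the output of the segment centered there.
- The *overlap-averaged model* $\bar s^{\,n}$ averages, at each frame, the outputs of all $n$ segments containing it.

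The central model is computed from $\mathbb E[X_i\mid Y^v_{i-r},\dots,Y^v_{i+r}]$. It therefore minimizes the score matching loss among *all* networks of receptive radius $r$, and is the idealization of a perfectly trained convolutional model.

The excess loss per frame is
$$\mathcal E(s)=\frac12\int_0^\infty\mathbb E\,|s_v(Y^v)_0-s^*_v(Y^v)_0|^2\,dv,\qquad \mathcal G(r)=\mathcal E(s^r). \tag{2}$$

### 2.3 Related work

Chen et al. (2023) and Benton et al. (2024) bound the error of the whole generated vector by the total score error. For that task, the optimal number of evaluations grows as the square root of the dimension, up to logarithms (Xun & Price, 2026; Chen et al., 2026). Guth et al. (2022) analyze discretization for stationary Gaussian data with exact scores.

Rozet & Louppe (2023) use the central model to generate long trajectories. Overlap averaging is the principle of MultiDiffusion (Bar-Tal et al., 2023). Kamb & Ganguli (2025) use optimal local scores to predict the outputs of trained convolutional networks. Gottwald et al. (2025) and Hu et al. (2025) justify local scores when conditional dependence decays quickly. Their error bounds concern the whole vector and require the radius to grow with its size. To our knowledge, consistency at unbounded length had not been settled.

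Our proof of Theorem 3(i) uses the entropy hierarchy of Lacker (2023), which Lacker & Zhou (2025) applied to the bias of Langevin algorithms.

## 3 Failure of the optimal local model

A *Gaussian source* is specified by an even integrable spectral density $f$ on $\mathbb T=[-\pi,\pi]$ with $\inf f>0$. The integral $\int_{\mathbb T}$ is normalized, so standard white noise has $f\equiv1$.

For such a source the central model is linear, and $\mathcal G(r)\to0$ (Appendix A). Let $\hat f_r$ be the spectral density of its output, and let $V_r(f)=\int_{\mathbb T}\hat f_r$ be the variance of one generated frame. For solver (1), put
$$\Gamma=\sum_{k=1}^N\frac1{1+v_k}.$$
The noise schedule of Popov et al. (2022) has $\Gamma\approx0.28N$ for large $N$.

**Theorem 1.** *Consider the central model of a Gaussian source.*

*(i) For the reverse SDE, $\limsup_{r\to\infty}V_r(f)=\infty$ on a dense $G_\delta$ set of positive even continuous functions $f$, in the uniform norm.*

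*(ii) For solver (1) with $\Gamma\ge32$, there is an $f$ with $\|f-1\|_\infty\le16/\Gamma$ and $\limsup_{r\to\infty}V_r(f)=\infty$.*

*(iii) There is an absolute constant $c>0$ such that, if $\|f-1\|_\infty\le c/\Gamma$, then $\hat f_r$ converges in $L^1$ to the output spectrum of solver (1) run with the exact score.*

The proof is in Appendix B. By part (i), vanishing loss, perfect optimization and exact integration together do not even keep the output power bounded. Parts (ii) and (iii) show that the safe neighborhood of white noise *shrinks* as the number of steps grows.

The proof of (ii) applies to any solver whose steps are scalar combinations of the state, the score and fresh noise, with nonzero score coefficients. This includes the Euler–Maruyama and probability flow schemes. Infinite length is only a convenience, since under (1) a frame farther than $rN$ from both ends of a signal has the same law as on the infinite line.

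The next theorem identifies the rate at which the loss must decay.

**Theorem 2.** *Consider the reverse SDE with the central model.*

*(i) If $f\in L^q$ for some $q>1$ and $\mathcal G(r)=o\big((\log r)/r\big)$, then $\|\hat f_r-f\|_1\to0$.*

*(ii) There is an $f\in L^{1.01}$ with $\mathcal G(r)=O\big((\log r)/r\big)$ and $V_r(f)\ge r^{1/9}$ for infinitely many $r$.*

The proof is in Appendix C. Convergence in $L^1$ controls the entire signal. Filtering one white noise by $\sqrt f$ and by $\sqrt{\hat f_r}$ couples data and output with mean square error at most $\|\hat f_r-f\|_1$ per frame.

The example in (ii) is white noise plus faint tones. If half the period of a tone equals the receptive field, the optimal denoising filter is a half-wave of a cosine. When it passes the tone with gain one, it passes a constant with gain close to $4/\pi>1$. The constant is hardly present in the data, so the loss is small, but the solver keeps amplifying it.

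## 4 Guarantees independent of length

For non-Gaussian data we stop at signal-to-noise ratio $T$. Put $t=1/v$ and $Z(t)=tY^{1/t}$, so that $Z(t)=tX+B(t)$ with independent Brownian motions $B_i$. Write the network as a denoiser $D=Y+vs$, and let $D_i^*(t)=\mathbb E[X_i\mid Z(t)]$.

As in the experiments of Popov et al. (2022), omit the second term of $\sigma_k^2$. On the grid $t_k=kh$ with $h=T/N$, the solver becomes
$$\hat Z(0)=0,\qquad \hat Z(t_{k+1})=\hat Z(t_k)+hD(\hat Z(t_k),t_k)+\sqrt h\,\xi^k. \tag{3}$$
The counterpart of (2) is
$$\mathcal E_N=\max_i\ \frac h2\sum_{k<N}\mathbb E\,|D_i(Z(t_k),t_k)-D_i^*(t_k)|^2.$$
Put $\eta=2\mathcal E_N+h\max_i\operatorname{Var}X_i$.

### 4.1 Arbitrary sources and networks

**Theorem 3.** *Let $X$ have any distribution on $[-1,1]^L$. Let $D$ be any measurable denoiser of receptive radius $r$ with outputs in $[-1,1]$.*

*(i) For every interval $K$ of frames,*
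$$\mathrm{KL}\big(\operatorname{Law}Z_K(T)\,\big\|\,\operatorname{Law}\hat Z_K(T)\big)\le\big(|K|+8r^2T\big)\,\eta .$$

*(ii) For every large even $r$, there is an example with $X\equiv0$, $T=1$, $|K|=r/2$ and $\eta=O(r^{-2}\log^2r)$ in which these two laws are at total variation distance at least $0.9$.*

The proof is in Appendix D. Part (i) requires no stationarity, mixing or smoothness, and the length $L$ does not appear in it. Thus the accuracy and the number of steps needed for correct local statistics are bounded in terms of the receptive field. Part (ii) shows that rare network errors can spread over almost $r^2$ frames.

### 4.2 Overlap averaging

**Theorem 4.** *Consider the overlap-averaged model with segment length $n$.*

*(i) For every Gaussian source, the output variance of the reverse SDE is at most the variance of the source. The output spectrum converges to $f$ in $L^1$ as $n\to\infty$.*

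*(ii) Suppose a source satisfies $\operatorname{Cov}(X_{1:n}\mid Z_{1:n}(t)=z)\preceq\Lambda I$ for all $n,t,z$. Then solver (3) can be coupled with $Z$ so that, for every $i$,*
$$\mathbb E\,|Z_i(T)-\hat Z_i(T)|^2\le Te^{2\Lambda T}\eta .$$
*Moreover, $\mathcal E_N\to0$ as $n\to\infty$.*

The proof is in Appendix E. By the Brascamp–Lieb inequality, part (ii) covers all sources with uniformly strongly log-concave marginals, including the counterexamples of Theorem 1.

The loss of $\bar s^{\,n}$ is never smaller than that of the central model with the same receptive field. On those counterexamples, the training objective therefore prefers a divergent sampler to a consistent one.

## 5 Conclusion

A diffusion model that is exact on its training segments, and is extended to long signals in the loss-optimal way, need not approach the data distribution as the segments grow. We have found the sharp loss threshold for Gaussian sources and a nearly sharp guarantee for general networks. Averaging overlapping predictions removes the Gaussian failure.

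Our results assume strictly finite receptive fields, and divergence is proved along a subsequence of radii. We have not determined the threshold for loss-optimal networks on non-Gaussian sources, or measured the effect in trained speech models.

## References

- O. Bar-Tal, L. Yariv, Y. Lipman, T. Dekel. MultiDiffusion: Fusing diffusion paths for controlled image generation. ICML, 2023.
- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
- F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.
- G. Gottwald, S. Liu, Y. Marzouk, S. Reich, X. Tong. Localized diffusion models. Preprint, 2025.
- U. Grenander, G. Szegő. *Toeplitz Forms and Their Applications*. 1958.
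- F. Guth, S. Coste, V. De Bortoli, S. Mallat. Wavelet score-based generative modeling. NeurIPS, 2022.
- G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*. 1934.
- F. Hu, G. Liu, Y. Zhang, X. Gao. Local diffusion models and phases of data distributions. Preprint, 2025.
- M. Kamb, S. Ganguli. An analytic theory of creativity in convolutional diffusion models. ICML, 2025.
- D. Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. *Probability and Mathematical Physics*, 2023.
- D. Lacker, F. Zhou. A hierarchical entropy method for the delocalization of bias in high-dimensional Langevin Monte Carlo. Preprint, 2025.
- R. Liptser, A. Shiryaev. *Statistics of Random Processes*. 1978.
- V. Popov, I. Vovk, V. Gogoryan, T. Sadekova, M. Kudinov, J. Wei. Diffusion-based voice conversion with fast maximum likelihood sampling scheme. ICLR, 2022.
- F. Rozet, G. Louppe. Score-based data assimilation. NeurIPS, 2023.
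- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- A. Zygmund. *Trigonometric Series*. 1959.

## A Output spectrum for Gaussian sources

Let $x\in\mathbb T$ denote frequency. Let $P_r$ be the orthogonal projection onto trigonometric polynomials of degree at most $r$, and let $T_n$ be the covariance matrix of $n$ consecutive frames.

The segment score is $-(T_n+v)^{-1}y$. Hence the exact, central and overlap-averaged scores are convolutions. Their transfer functions are the negatives of the real even functions
$$R^*_v=\frac1{f+v},\qquad R_{r,v}=(P_rfP_r+v)^{-1}1,\qquad \bar R_{n,v}(x)=\langle e_x,(T_n+v)^{-1}e_x\rangle, \tag{4}$$
where $e_x=n^{-1/2}(e^{ijx})_{j=1}^n$.

For a score with transfer function $-R_v$, step $k$ of (1) multiplies frequency $x$ by $1-\Delta_kR_{v_k}(x)$ and adds white noise. With $\sigma_{N+1}^2=1+v_N$, the output spectrum is
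$$\hat f=\sum_{k=1}^{N+1}\sigma_k^2\prod_{j<k}(1-\Delta_jR_{v_j})^2. \tag{5}$$
For the reverse SDE it is
$$\hat f=\int_0^\infty e^{-2\psi_v}\,dv,\qquad \psi_v=\int_0^vR_s\,ds. \tag{6}$$
The initial condition contributes nothing to (6), because $R_v(x)=1/v+O(v^{-2})$ for each fixed model and frequency.

**Lemma 1.** *(a) Let $\ell(x)^2=\int_0^\infty|R_v-R_v^*|^2(f+v)\,dv$ and $u=\log(1+v/f)$. Then $\int_{\mathbb T}\ell^2=2\mathcal E$, and*
$$|\psi_v-u|\le\ell\sqrt u.$$
*The spectrum (6) satisfies $\hat f\ge fe^{-2\ell}$ everywhere, and $|\hat f-f|\le C\ell f$ wherever $\ell\le1$.*

*(b) Let $I_n=\frac12\log\det T_n-\frac n2\int_{\mathbb T}\log f$, the mutual information between $n$ frames and their past. Both $\mathcal G(n-1)$ and $\mathcal E(\bar s^{\,n})$ are at most $I_n/n$, which tends to zero.*

*Proof.* (a) The identity is the spectral formula for the variance in (2), and the first inequality is Cauchy–Schwarz. Since $dv=fe^u\,du$, the ratio $\hat f/f$ lies between the two integrals $\int_0^\infty e^{-u\pm2\ell\sqrt u}\,du$. This gives the remaining bounds, using Jensen's inequality for the lower one.

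(b) A segment score is the conditional expectation of the exact score given that segment. Its squared error, averaged over the $n$ positions, is therefore
$$\int_{\mathbb T}(f+v)^{-1}-\tfrac1n\operatorname{Tr}(T_n+v)^{-1}.$$
The integral of this expression over $v$ is $2I_n/n$. Averaging the predictions cannot increase the error. Neither can enlarging the segment to a window of radius $n-1$. Finally, $I_n/n\to0$ by Szegő's limit theorem (Grenander & Szegő, 1958). ∎

## B Proof of Theorem 1

In the lower bounds for solver (1), we keep only the term $k=N+1$ of (5) and still call its integral $V_r$. For fixed $r$, the quantity $V_r(f)$ depends only on $T_{2r+1}$. By Fatou's lemma it is lower semicontinuous under $L^1$ changes of $f$.

The main step is the following construction.

**Lemma 2.** *Let $F$ be a bounded spectral density with $\inf F>0$ that is constant near $0$. Let $0<\varepsilon\le F(0)/10$. Put*
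$$I=(-\delta,\delta),\qquad \beta(x)=e^{-i\pi\operatorname{sgn}(x)/4},\qquad f_r=F-\varepsilon\mathbf 1_I\sum_{|m|\le2}\big(\beta e^{irx}\big)^m .$$
*For every sufficiently small $\delta$, the reverse SDE has $V_r(f_r)\to\infty$. The same holds for solver (1) if $F(0)=1$ and $\varepsilon\Gamma\ge\pi$.*

*Proof.* Take $\delta$ so small that $F$ is constant on $I$. The functions $f_r$ are real, even and uniformly bounded away from zero, and $\|f_r-F\|_\infty\le5\varepsilon$. We let $v$ range over a fixed bounded interval containing $[0,2]$ and the levels of the solver. Put $a=F(0)+v$.

*Step 1: a limiting system.* Let $H_-\subset L^2(\mathbb T)$ consist of the functions with only nonpositive Fourier modes, and let $P_-$ be the projection onto it. For real $w\in L^2$ and $p\in H_-$, write $\zeta=w+2\operatorname{Re}(\bar\beta p)$. Since $\zeta^2\le3(w^2+2|p|^2)$, the quadratic functional
$$\int_{\mathbb T}\big[(F+v)(w^2+2|p|^2)-\varepsilon\mathbf 1_I\zeta^2-2w\big]$$
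is coercive, uniformly in $\delta$. Its unique minimizer $(w_v,p_v)$ satisfies
$$(F+v)w=1+\varepsilon\mathbf 1_I\zeta,\qquad P_-[(F+v)p]=\varepsilon P_-[\beta\mathbf 1_I\zeta]. \tag{7}$$
The functional is invariant under $(w(x),p(x))\mapsto(w(-x),\overline{p(-x)})$, so $\zeta$ is even. The pair $(1/(F+v),0)$ solves (7) up to an $L^2$ error $O(\sqrt\delta)$. By coercivity,
$$\|p\|_2+\|\mathbf 1_I\zeta\|_2=O(\sqrt\delta). \tag{8}$$

*Step 2: the system describes the optimal score.* Fix $\delta$ and let $Q_r=w+2\operatorname{Re}(e^{irx}p)$. Since $p\in H_-$, we have $\|Q_r-P_rQ_r\|_2\to0$. Expand
$$(f_r+v)Q_r=\sum_{|m|\le3}e^{imrx}g_m,$$
where the $g_m\in L^2$ do not depend on $r$ and $g_{-m}=\bar g_m$. Equations (7) say precisely that $g_0=1$ and $P_-g_1=0$.

It follows that $P_r[(f_r+v)Q_r]\to1$ in $L^2$. The inverses in (4) are uniformly bounded, so the central model of $f_r$ satisfies
$$\big\|R_{r,v}-w_v-2\operatorname{Re}(e^{irx}p_v)\big\|_2\to0. \tag{9}$$
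By dominated convergence, (9) can be integrated over $v$.

*Step 3: the solution has a power singularity.* The conjugate function formula gives
$$P_-g(x)=\frac{g(x)}2+\frac12\int_{\mathbb T}g-\frac i{4\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}g(y)\cot\frac{x-y}2\,dy .$$
The function $(F-F(0))p$ vanishes on a fixed neighborhood of $0$. By this formula and (8), its projection is $O(\sqrt\delta)$ uniformly on $I$. The second equation of (7) therefore gives, almost everywhere on $I$,
$$ap(x)=\frac\varepsilon2\beta(x)\zeta(x)-\frac{i\varepsilon}{2\pi}\,\mathrm{p.v.}\!\int_I\frac{\beta(y)\zeta(y)}{x-y}\,dy+O(\sqrt\delta).$$

For $x>0$, the product $\bar\beta(x)\beta(y)$ equals $1$ when $y>0$ and $i$ when $y<0$. Multiply the last display by $2\bar\beta(x)$, take real parts, and add the first equation of (7). For $0<x<\delta$ this yields
$$(a-2\varepsilon)\zeta=1+O(\sqrt\delta)+\varepsilon\,\mathcal C\zeta,\qquad \mathcal C\zeta(x)=\frac1\pi\int_0^\delta\frac{\zeta(y)}{x+y}\,dy .$$

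Choose $\delta$ so small that $1+O(\sqrt\delta)\ge1/2$. By Hilbert's inequality (Hardy et al., 1934), $\mathcal C$ has norm at most one on $L^2(0,\delta)$. Its kernel is positive and $\varepsilon/(a-2\varepsilon)\le1/8$, so the Neumann series shows that $\zeta\ge0$. Consequently
$$\zeta(x)\ge\frac1{2a}+\frac{\varepsilon}{2\pi a}\int_x^\delta\frac{\zeta(y)}y\,dy.$$
Iterating this inequality gives
$$\zeta_v(x)\ge\frac1{2a}\Big(\frac\delta{|x|}\Big)^{\varepsilon/(2\pi a)}\qquad(x\in I). \tag{10}$$
On $I$, the first equation of (7) and the definition of $\zeta$ also give
$$w\le\frac1a+\frac\zeta{10},\qquad 2\operatorname{Re}(\bar\beta p)=\zeta-w. \tag{11}$$

*Step 4: the variance diverges.* Let $x$ be uniform on $\mathbb T$. By the Riemann–Lebesgue lemma, jointly with any finite collection of fixed measurable functions of $x$, the variable $e^{irx}$ converges in law to an independent uniform phase $e^{i\theta}$. By (9) and Fatou's lemma, it suffices to show that the variance is infinite when $R_v$ is replaced by $w_v+2\operatorname{Re}(e^{i\theta}p_v)$ and we also average over $\theta$.

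For the reverse SDE, fix $v\in[1,2]$ and $x\in I$. For at least one third of all phases, (10) and (11) give
$$\psi_v\le\int_0^vw_s\,ds-\Big|\int_0^vp_s\,ds\Big|\le\int_0^v\Big(\frac32w_s-\frac12\zeta_s\Big)ds\le C-c|x|^{-\kappa},$$
with constants $c,\kappa>0$. Hence $e^{-2\psi_v}$ is not integrable, and (6) gives infinite variance.

For solver (1), regard $\prod_{k\le N}(1-\Delta_kR_{v_k})$ as a trigonometric polynomial in $\theta$. Its coefficient at $e^{iN\theta}$ has modulus $\prod_k\Delta_k|p_{v_k}|$. By Parseval's identity, (10) and (11), its mean square is at least $c|x|^{-\varepsilon\Gamma/\pi}$ for small $|x|$. This is not integrable when $\varepsilon\Gamma\ge\pi$. ∎

*Proof of Theorem 1(i).* The set $\mathcal O_M=\{f:V_r(f)>M\text{ for some }r\ge M\}$ is open by lower semicontinuity.

To see that it is dense, approximate a given $f$ uniformly by a continuous $F$ that is constant near $0$. Lemma 2 with small $\varepsilon$ gives an $r\ge M$ with $V_r(f_r)>M$. Multiply $f_r-F$ by an even continuous cutoff with values in $[0,1]$ that vanishes near $0$ and $\pm\delta$. The resulting spectral density is continuous. It lies in $\mathcal O_M$ if the cutoff equals one outside a sufficiently small set. Baire's theorem, applied to $\bigcap_M\mathcal O_M$, completes the proof. ∎

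*Proof of Theorem 1(ii).* Let $\varepsilon=\pi/\Gamma\le1/10$ and $F_0=1$. Suppose $F_{j-1}$ equals one near $0$. Apply Lemma 2 inside that neighborhood, and then delete the new perturbation on a much smaller neighborhood of $0$. This gives $F_j$ and $r_j\ge j$ with $V_{r_j}(F_j)>j$.

Choose all later intervals so short that their total effect preserves this inequality. The perturbations have disjoint supports. Hence $f=\lim F_j$ satisfies $\|f-1\|_\infty\le5\pi/\Gamma\le16/\Gamma$, and $V_{r_j}(f)\ge j$ for every $j$. ∎

*Proof of Theorem 1(iii).* By M. Riesz's theorem (Zygmund, 1959), for $2\le q<\infty$ we have $\|P_r\|_{L^q\to L^q}\le C_0q$, and $P_r$ converges strongly to the identity. Put $g=f-1$, $q_k=2\Gamma(1+v_k)\ge2$ and $c=1/(4C_0)$. The series
$$R_{r,v_k}=\sum_{m\ge0}\frac{(-P_rg)^m1}{(1+v_k)^{m+1}}$$
converges geometrically in $L^{q_k}$, uniformly in $r$. Taking limits term by term gives $R_{r,v_k}\to R^*_{v_k}$ in $L^{q_k}$.

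Since $\sum_k1/q_k=1/2$, Hölder's inequality shows that every term of (5) converges in $L^1$. ∎

## C Proof of Theorem 2

*Part (i).* Rescale so that $f\ge1$, and let $\ell_r$ be the function from Lemma 1. That lemma gives
$$\int_{\{\ell_r\le1\}}|\hat f_r-f|\le C\int_{\mathbb T}f\min(\ell_r,1)\to0.$$
The remaining set has measure at most $2\mathcal G(r)$. It is therefore enough to prove $\|\hat f_r\|_\infty\le r^{1/q+o(1)}$.

Regard $R_{r,\cdot}(x)$ as a function of $v$, and measure differences in $\mathcal H=L^2((1+v)\,dv)$. Let $r_j=\lfloor2^{-j}r\rfloor$. The difference $R_{r_j}-R_{r_{j+1}}$ is an $\mathcal H$-valued trigonometric polynomial of degree $r_j$, with $L^2$ norm at most $2\sqrt{2\mathcal G(r_{j+1})}$. Also, $R_0$ does not depend on $x$. Applying Cauchy–Schwarz to the Fourier coefficients gives
$$\sup_x\|\partial_xR_r(x)\|_{\mathcal H}\le C\sum_jr_j^{3/2}\sqrt{\mathcal G(r_{j+1})}=o\big(r\sqrt{\log r}\big). \tag{12}$$

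Fix $x_0$. By Markov's inequality, there is an $x$ within $1/r$ of $x_0$ with $\ell_r(x)^2\le Cr\mathcal G(r)$ and $f(x)\le Cr^{1/q}$. Apply Lemma 1(a) at $x$, and use (12) with Cauchy–Schwarz in $v$ to pass to $x_0$. We obtain
$$\psi_v(x_0)\ge\log\big(1+v/f(x)\big)-\tau_r\sqrt{\log r\,\log(1+v)},$$
where $\tau_r\to0$ does not depend on $x_0$ or $v$. Therefore
$$\hat f_r(x_0)\le r^{\tau_r}\int_0^\infty\frac{(1+v)^{\tau_r}}{(1+v/f(x))^2}\,dv\le Cr^{\tau_r}f(x)^{1+\tau_r}\le r^{1/q+o(1)}. \qquad∎$$

*Part (ii).* We first add one tone to a fixed Lipschitz spectral density $F\ge1$. In this computation, constants may depend on $F$. The tone is an independent Gaussian process whose covariance at lag $j$ is
$$b\rho^{|j|}\cos\frac{\pi j}{2r},\qquad b=r^{-1/4},\qquad\rho=1-r^{-10}. \tag{13}$$

Put $a=F(0)+v$, $g=F-F(0)$, $A=P_rFP_r+v$, and
$$\chi(x)=\sum_{|j|\le r}\cos\Big(\frac{\pi j}{2r}\Big)e^{ijx}.$$
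Then $\|A^{-1}\|\le C/a$, $\langle\chi,1\rangle=1$ and $\|\chi\|_2^2=r$. Summation by parts gives $|\chi(x)|\le C/|x|$, so $\|g\chi\|_2\le C$. Hence
$$A^{-1}\chi=\frac{\chi-A^{-1}P_r(g\chi)}a=\frac\chi a+e,\qquad \|e\|_2\le\frac C{a^2},\quad\|e\|_\infty\le\frac{C\sqrt r}{a^2}.$$
For $|x|\le1/r$, the Dirichlet kernel centered at $x$, multiplied by $g$, is uniformly bounded. The identity $A^{-1}1=(1-P_r(gA^{-1}1))/a$ then gives $(A^{-1}1)(x)=1/a+O(a^{-2})$.

Replacing $\rho$ by $1$ changes the covariance matrix of the window by $O(r^{-8})$ in norm. It therefore changes $R_{r,v}$ by $O(a^{-2})$ uniformly. With $\rho=1$, the tone adds the rank-one operator $b\langle\cdot,\chi\rangle\chi$ on even polynomials. For $|x|\le1/r$, the Sherman–Morrison formula gives
$$R_{r,v}(x)=\frac1a-\frac{b\,\chi(x)}{a(a+br)}+O(a^{-2}).$$

If $|x|\le1/(10r)$ and $r$ is large, then $\chi(x)\ge(4/\pi-o(1))\cos(0.1)\,r\ge5r/4$. For these $x$ and for $a\le br$, integration yields $\psi_v(x)\le-\frac14\log a+O(1)$. By (6),
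$$V_r\ge\frac cr\,(br)^{3/2}=c\,r^{1/8}. \tag{14}$$

Now start from white noise and add independent tones (13) with radii $r_1\ge16$ and $r_{j+1}\ge r_j^2$. Each partial sum has a smooth spectral density. If the radii grow fast enough, (14) and lower semicontinuity give $V_{r_j}(f)\ge r_j^{1/9}$ for the final source.

The spectrum of tone $j$ has integral $b_j=r_j^{-1/4}$ and supremum at most $2b_jr_j^{10}$. Its $L^{1.01}$ norm is thus $O(r_j^{-0.15})$, so $f\in L^{1.01}$.

It remains to bound the loss. Tone $j$ is the real part of a circular complex Gaussian Markov chain with one-step correlation of modulus $\rho_j$. The mutual information between its past and future is at most $-\log(1-\rho_j^2)\le10\log r_j$.

Given $n$, first keep only the white noise and the tones with $r_j\le n^4$. By independence and data processing, this source has $I_n\le80\log n$. Its covariance matrix dominates the identity, so restoring the other tones increases $\frac12\log\det T_n$ by at most
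$$\frac n2\sum_{r_j>n^4}b_j\le1.$$
It does not decrease $\int_{\mathbb T}\log f$. Hence $I_n\le80\log n+1$, and Lemma 1(b) completes the proof. ∎

## D Proof of Theorem 3

*Part (i).* Interpolate (3) by an SDE with unit noise and drift $b_i(t)=D_i(Z(t_k),t_k)$ on $[t_k,t_{k+1})$. Call its path law $\mathbb Q$, and call the true path law $\mathbb P$. Under $\mathbb P$, the drift of $Z$ in its own filtration is the martingale $D^*(t)$.

Put $e_i(t)=\mathbb E_{\mathbb P}|D_i^*(t)-b_i(t)|^2$. Orthogonality of martingale increments gives
$$\int_0^Te_i(t)\,dt\le2\mathcal E_N+h\operatorname{Var}X_i\le\eta. \tag{15}$$

Let $K_j$ consist of the frames within distance $jr$ of $K$. Let $\mathcal F^j_t$ be generated by their paths up to time $t$, and let $H_j(t)$ be the KL divergence of $\mathbb P$ from $\mathbb Q$ on $\mathcal F^j_t$.

In this smaller filtration, the drifts are the conditional expectations of the original drifts (the innovation theorem; Liptser & Shiryaev, 1978). They are bounded, so Girsanov's theorem gives, for almost every $t$,
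$$H_j'(t)=\frac12\sum_{i\in K_j}\mathbb E_{\mathbb P}\Big|\mathbb E_{\mathbb P}[D_i^*\mid\mathcal F_t^j]-\mathbb E_{\mathbb Q}[b_i\mid\mathcal F_t^j]\Big|^2 .$$

For $i\in K_j$, the function $b_i$ is $\mathcal F_t^{j+1}$-measurable. Pinsker's inequality and the chain rule imply
$$\mathbb E_{\mathbb P}\Big|\mathbb E_{\mathbb P}[b_i\mid\mathcal F_t^j]-\mathbb E_{\mathbb Q}[b_i\mid\mathcal F_t^j]\Big|^2\le2\,(H_{j+1}-H_j).$$
The left side vanishes when $b_i$ is $\mathcal F_t^j$-measurable, which holds for all but at most $2r$ frames of $K_j$. Therefore
$$H_j'\le\sum_{i\in K_j}e_i+4r\,(H_{j+1}-H_j),\qquad H_j(0)=0.$$

The sequence $H_j$ is eventually constant in $j$, since $L$ is finite. Let $J$ be a Poisson process of rate $4r$. The last inequality says that
$$\frac d{dt}\,\mathbb E\,H_{J(T-t)}(t)\le\mathbb E\sum_{i\in K_{J(T-t)}}e_i(t)\le\mathbb E\sum_{i\in K_{J(T)}}e_i(t).$$
Integrating and using (15) gives $H_0(T)\le\eta\,\mathbb E|K_{J(T)}|\le(|K|+8r^2T)\eta$. Passing from paths to endpoints can only reduce the divergence. ∎

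*Part (ii).* Let $m=r/2$ and $N=4\lceil m/(A\log m)\rceil$, where $A$ is a large constant. Use $N$ blocks of $m$ frames, and write $\theta_i=Z_i/\sqrt h$. Call a block *marked* if its average of $\cos\theta_i$ exceeds $\sqrt h/10$.

Before step $N/2$, the denoiser outputs zero. From that step on, it *drives* a block, by outputting $-\sin\theta_i$ there, whenever the block or its left neighbor is marked. At step $N/2$ it also drives every block whose first frame exceeds the threshold that has probability $20/N$ under the true law. Elsewhere it outputs zero. Its receptive radius is at most $r$.

In a block that has never been driven, $\mathbb E\cos\theta_i=e^{-k/2}$ at step $k$. For $k\ge N/2$, Hoeffding's inequality bounds the probability of a mark by $e^{-mh/400}\le m^{-10}$. Since $D^*=0$ and the loss is measured under the true law,
$$\eta\le20/N^2+2m^{-10}=O(r^{-2}\log^2r).$$

Next consider a block that is driven at every step from a fixed step $k_0\ge N/2$ onward. Its frames are independent and obey $\theta'=\theta-\sqrt h\sin\theta+\xi$. Thus
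$$\mathbb E\cos\theta'\ge e^{-1/2}\big(\mathbb E\cos\theta+\sqrt h\,\mathbb E\sin^2\theta-h/2\big).$$
Since $\theta$ contains an independent standard Gaussian, $\mathbb E\sin^2\theta\ge(1-e^{-2})/2$. By induction, $\mathbb E\cos\theta\ge\sqrt h/5$ at all later steps. At each of them, the block is unmarked with probability at most $m^{-10}$.

Take a union bound over blocks, starting steps and later steps. With probability $1-o(1)$, every block of the actual solver, once driven, is marked at all later steps. The marks then advance at least one block per step.

With probability at least $1-e^{-5}$, one of the last $N/4$ blocks is driven at step $N/2$. The last block $K$ is therefore marked at the end with probability at least $1-e^{-5}-o(1)$. Under the true law, this probability is at most $m^{-10}$. ∎

## E Proof of Theorem 4

*Part (i).* The function $\phi_n(x)=\langle e_x,T_ne_x\rangle$ is a Fejér mean of $f$, so $\int_{\mathbb T}\phi_n=\int_{\mathbb T}f$. Jensen's inequality in (4) gives $\bar R_{n,v}\ge1/(\phi_n+v)$. By (6), $\hat f\le\phi_n$, which proves the variance bound.

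Let $\ell_n$ be the function from Lemma 1 for this model. Since $\int_{\mathbb T}\hat f\le\int_{\mathbb T}f$, part (a) of that lemma gives
$$\|\hat f-f\|_1\le2\int_{\mathbb T}(f-\hat f)_+\le2\int_{\mathbb T}f\min(1,2\ell_n).$$
The right side tends to zero, because $\ell_n\to0$ in $L^2$ by part (b). ∎

*Part (ii).* The Jacobian of the segment denoiser with respect to $z$ is the posterior covariance, so this denoiser is $\Lambda$-Lipschitz. Let $\bar D$ be its overlap average. For jointly stationary sequences $z,z'$, convexity and stationarity give
$$\mathbb E|\bar D_0(z)-\bar D_0(z')|^2\le\frac{\Lambda^2}n\,\mathbb E\|z_{1:n}-z'_{1:n}\|^2=\Lambda^2\,\mathbb E|z_0-z_0'|^2 .$$

Drive (3) by the independent innovation Brownian motions $Z_i(t)-\int_0^tD_i^*(s)\,ds$. The pair $(Z,\hat Z)$ is then jointly stationary in the frame index. With $e_0$ as in (15), the errors $d_k=\|Z_0(t_k)-\hat Z_0(t_k)\|_{L^2}$ satisfy
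$$d_{k+1}\le(1+h\Lambda)d_k+\int_{t_k}^{t_{k+1}}\sqrt{e_0(t)}\,dt .$$
Iteration, Cauchy–Schwarz and (15) give $d_N^2\le Te^{2\Lambda T}\eta$.

Finally, at each $t_k$ the squared error of the central denoiser of radius $r$ tends to zero as $r\to\infty$, by martingale convergence. A frame at distance $r$ from the nearer end of its segment has at most this error. By convexity, the squared error of $\bar D$ is bounded by a Cesàro mean of these errors. Hence $\mathcal E_N\to0$. ∎
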